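\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{\Pr}}
\newcommand{\oP}{o_{\Pr}(1)}

\title{An Exact Width Condition for the Largest Error in Estimating a Direction That Depends on the Noise}
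\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A rank-one term is added to an \(N\times m\) matrix of independent, identically distributed noise, where \(N/m\to c\in(0,\infty)\), and its left direction is estimated by the leading left singular vector. For directions fixed in advance, the largest normalized reconstruction error over all sizes of the term is known to converge to \(c\vee\sqrt c\) under a fourth-order tail condition. We allow both directions to be chosen from given sets after the noise has been seen. Under the same tail condition, the limit is unchanged if the Gaussian widths of the sets are \(o(\sqrt m)\). For Gaussian noise, this width condition is also necessary, and for widths of order \(\sqrt m\) we find the best possible asymptotic upper bound in terms of the widths. The bound is the value of an explicit finite-dimensional problem, and it is the exact limit for subspaces and for spherical caps. For these sets we also find the size up to which the added term can be hidden in the noise. In a square Gaussian matrix, choosing the directions from subspaces with one percent of the full dimension more than doubles the largest error.
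\end{abstract}

\noindent\textbf{Keywords:} random matrices; singular vectors; Gaussian width; dependent signal and noise; uniform error bounds.

\medskip
\noindent\textbf{Mathematics Subject Classification 2020:} 60B20; 15A18; 62H25.

\section{Introduction}

The leading singular vector of a data matrix is the usual estimate of a dominant direction in principal component analysis, matrix denoising, and factor analysis. Precise formulas for its error usually assume that the signal is independent of the noise. This assumption fails, for example, when the signal is selected with the help of the same data, or when factor loadings are correlated with the errors. One can allow dependence of any form by requiring only that the directions belong to given sets, and then bounding the error simultaneously over those sets. We ask how large the sets can be before the error changes, and how much it can then change.

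We work with a rank-one matrix added to an \(N\times m\) noise matrix \(X\), with \(N/m\to c\). For independent directions and a fixed size, there is a transition of the type found in \cite{BBP}, and the limiting error is given in \cite{BGN,Ding}. Vianna \cite[Theorem~3.1]{Vianna} showed that the largest error over all sizes converges to \(c\vee\sqrt c\) under a fourth-order tail condition. In that theorem the size may depend on the noise, but the directions are deterministic; accordingly, the supremum over directions in \cite[Corollary~3.7]{Vianna} stands outside the probability. At the other extreme, Luo, Han and Zhang \cite[Theorem~2]{LHZ} bound the same error by \(4\|X\|^2\), whatever the signal. This gives \(4(1+\sqrt c)^2\) in the limit and makes no use of restrictions on the directions.

First, we prove under the same tail condition that the limit \(c\vee\sqrt c\) persists over any two sets of Gaussian width \(o(\sqrt m)\). For Gaussian noise, it fails for all other sets. Next, for Gaussian noise and widths of order \(\sqrt m\), we give the sharp asymptotic upper bound for the largest error and the sharp asymptotic lower bound for the leading singular value. Both are attained by subspaces. They are also the exact limits for spherical caps, and for caps the tail condition suffices. Finally, we evaluate the bound in several cases. For example, if the right direction is fixed and the left direction is unrestricted, the largest error converges to \(4(c+\sqrt c)\).

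The main step is a description of everything that a choice of directions from two caps can achieve. In the limit, the noise acts as \(\sqrt c\,L+M^*\) for two isometries \(L\) and \(M\), and the only restrictions on the directions \(u\) and \(v\) are upper bounds for \(\|L^*u\|\) and \(\|M^*v\|\). When these bounds are zero, the description reduces to the limit of the bidiagonal form used in \cite{Silverstein85}. General sets are compared with caps by a random rotation, in the spirit of Gordon's escape theorem \cite{Gordon}. The truncation of the entries and the treatment of very large sizes are taken from \cite{Vianna}.

\section{Preliminaries}

\subsection{Matrix model and sets of directions}

Let \(N,m\to\infty\) with \(N/m\to c\in(0,\infty)\). To keep the formulas symmetric, put
\[
 p:=\sqrt c,\qquad q:=1,\qquad s_+:=p+q.
\]
The entries of the \(N\times m\) matrix \(Z\) are independent copies of a real variable \(\Xi\) with mean zero and variance one. Throughout the paper we assume that
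\begin{equation}
 \lim_{x\to\infty}x^4\Pr\{|\Xi|>x\}=0.
 \label{eq:tail}
\end{equation}
For unit vectors \(u\in\R^N\), \(v\in\R^m\) and \(\theta\geq0\), write
\[
 X:=Z/\sqrt m,\qquad A(\theta;u,v):=X+\theta uv^{\top}.
\]

The directions range over deterministic nonempty closed subsets \(\cU\) and \(\cV\) of the unit spheres of \(\R^N\) and \(\R^m\). The Gaussian width of \(\cU\) is \(\omega(\cU):=\E\sup_{u\in\cU}g^{\top}u\), where \(g\) is a standard normal vector. Since \(0\leq\omega(\cU)\leq\sqrt N\), every subsequence has a further subsequence along which
\begin{equation}
 \frac{\omega(\cU)}{\sqrt N}\to\sin\alpha,\qquad
 \frac{\omega(\cV)}{\sqrt m}\to\sin\beta,\qquad
 \alpha,\beta\in[0,\pi/2].
 \label{eq:widths}
\end{equation}
Two examples satisfying the first limit are the unit sphere of a subspace of dimension \((\sin^2\alpha+o(1))N\), and the \emph{cap} of angle \(\alpha\) about a unit vector \(e\), by which we mean \(\{u:\|u\|=1,\ |u^{\top}e|\geq\cos\alpha\}\). The cap of angle \(\pi/2\) is the whole sphere.

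\subsection{The error and its limiting bound}

Singular values are denoted by \(\sigma_1\geq\sigma_2\geq\cdots\), and the norm of a matrix is its operator norm. Let \(\hat u\) be a leading left singular vector of \(A(\theta;u,v)\), and define
\[
 \cL(\theta;u,v):=\theta^2\bigl[1-(u^{\top}\hat u)^2\bigr],\qquad
 \cL^*:=\sup_{u\in\cU,\ v\in\cV}\ \sup_{\theta\geq0}\cL(\theta;u,v).
\]
If \(\sigma_1\) is repeated, we take the \(\hat u\) that makes \(\cL\) largest. Then \(\cL\) is upper semicontinuous and is unchanged when the matrix and the directions are rotated together. The lower bounds proved below hold for every choice of \(\hat u\), so the results do not depend on this convention.

Fix \(\alpha,\beta\in[0,\pi/2]\), and let
\begin{align*}
 F_\theta(\phi,\psi)&:=p\cos(\alpha+\phi)+q\cos(\beta+\psi)+\theta\sin\phi\sin\psi,\\
 \rho(\theta)&:=s_+\vee\max_{0\leq\phi,\psi\leq\pi/2}F_\theta(\phi,\psi),\\
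 \Theta_c(\alpha,\beta)&:=\inf_{0<\phi,\psi\leq\pi/2}
 \frac{p[1-\cos(\alpha+\phi)]+q[1-\cos(\beta+\psi)]}{\sin\phi\sin\psi}.
\end{align*}
The function \(\rho\) is continuous, and \(\rho(\theta)>s_+\) exactly when \(\theta>\Theta_c(\alpha,\beta)\).

Let \(e_0,\ldots,e_3\) be the coordinate vectors of \(\R^4\). A \emph{configuration} consists of a number \(\theta>0\) and unit vectors \(u,v,x,y\in\R^4\) such that, with \(r:=u^{\top}x\) and \(t:=v^{\top}y\),
\begin{equation}
 \begin{gathered}
 u_0\geq\cos\alpha,\qquad v_0\geq\cos\beta,\qquad
 s:=px_1+qy_1+\theta rt>s_+,\\
 \|sx-\theta tu-pe_1\|\leq q\sqrt{1-y_0^2},\qquad
 \|sy-\theta rv-qe_1\|\leq p\sqrt{1-x_0^2}.
 \end{gathered}
 \label{eq:configuration}
\end{equation}
The limiting bound for the error is
\begin{equation}
 \Lambda_c(\alpha,\beta):=\max\Bigl\{\Theta_c(\alpha,\beta)^2,\ (p+q\sin\beta)^2,\
 \sup_{\text{configurations}}\theta^2(1-r^2)\Bigr\}.
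 \label{eq:Lambda}
\end{equation}
The three terms come from an added matrix that is hidden in the noise, one whose size tends to infinity, and one that is visible and of finite size.

\section{Main results}

The first theorem identifies the sets over which the limit for fixed directions remains valid.

\begin{theorem}
\label{thm:condition}
Under \eqref{eq:tail}, if
\begin{equation}
 \omega(\cU)+\omega(\cV)=o(\sqrt m),
 \label{eq:small-width}
\end{equation}
then \(\cL^*\toP c\vee\sqrt c\).

Conversely, let \(\Xi\) be standard normal, and let \eqref{eq:widths} hold with \(\alpha+\beta>0\). Then there is \(\varepsilon>0\), depending only on \(c,\alpha,\beta\), such that
\[
 \Pr\{\cL^*>(c\vee\sqrt c)+\varepsilon\}\to1.
\]
Thus, for Gaussian noise, \(\cL^*\toP c\vee\sqrt c\) if and only if \eqref{eq:small-width} holds.
\end{theorem}

The second theorem gives the worst possible effect of larger sets.

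\begin{theorem}
\label{thm:sharp}
Suppose that \eqref{eq:widths} holds, and fix \(\theta_0\geq0\). If \(\Xi\) is standard normal, then
\begin{equation}
 \cL^*\leq\Lambda_c(\alpha,\beta)+\oP,\qquad
 \min_{u\in\cU,\,v\in\cV}\sigma_1\bigl(A(\theta_0;u,v)\bigr)\geq\rho(\theta_0)-\oP.
 \label{eq:bounds}
\end{equation}
Moreover,
\begin{equation}
 \cL^*\toP\Lambda_c(\alpha,\beta),\qquad
 \min_{u\in\cU,\,v\in\cV}\sigma_1\bigl(A(\theta_0;u,v)\bigr)\toP\rho(\theta_0)
 \label{eq:limits}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(i)] \(\Xi\) satisfies \eqref{eq:tail}, and \(\cU,\cV\) are caps of angles \(\alpha,\beta\);
\item[(ii)] \(\Xi\) is standard normal, and \(\cU,\cV\) are the unit spheres of subspaces.
\end{enumerate}
\end{theorem}

In cases (i) and (ii), therefore, \(\Theta_c(\alpha,\beta)\) is the largest size at which the directions can be chosen so that no singular value separates from the noise. It replaces the usual threshold \(c^{1/4}\).

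\begin{proposition}
\label{prop:values}
We have \(\Theta_c(0,0)=c^{1/4}\), \(\Lambda_c(0,0)=c\vee\sqrt c\), and
\[
 \Lambda_c(\pi/2,\beta)=\Theta_c(\pi/2,\beta)^2
 =\Bigl(\sin\beta+\sqrt{\sin^2\beta+4c+4\sqrt c}\Bigr)^2.
\]
With \(\kappa(\alpha):=\bigl[\cos^{2/3}(\alpha/2)+\sin^{2/3}(\alpha/2)\bigr]^3\), we also have
\[
 \Theta_c(\alpha,\beta)^2\geq\sqrt c\,\kappa(\alpha)\kappa(\beta),
\]
with equality when \(c=1\) and \(\alpha=\beta\).
\end{proposition}

\begin{remark}
Let the noise be Gaussian and \(c\leq1\). Since \(\kappa(\alpha)-1\sim3(\alpha/2)^{2/3}\) as \(\alpha\to0\), a subspace containing a small fraction \(\delta\) of the dimensions raises the largest error by at least a constant times \(\delta^{1/3}\). If \(c=1\) and both subspaces have \(\delta=0.01\), the limit is at least \(\kappa(\arcsin0.1)^2>2.13\), compared with \(1\) for fixed directions.
\end{remark}

\begin{remark}
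We have no closed form for \(\Lambda_c\) in general. The last term in \eqref{eq:Lambda} cannot be omitted: if \(c>1\), \(\beta=0\), and \(\alpha>0\) is small, the first two terms are at most \(c\), while the two theorems give \(\Lambda_c(\alpha,0)>c\).
\end{remark}

\subsection{A limiting operator}

For an operator \(T:\cH_2\to\cH_1\) between real Hilbert spaces, let
\[
 H_T:=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}\quad\text{on }\cH_1\oplus\cH_2.
\]
The \emph{moments} of a finite family of vectors, each in \(\cH_1\) or in \(\cH_2\), are the numbers \(\ip{w}{H_T^kw'}\), where \(w,w'\) belong to the family and \(k\geq0\).

A \emph{model} with angles \((\alpha,\beta)\) consists of linear isometries \(L:\cH_2\to\cH_1\) and \(M:\cH_1\to\cH_2\), not necessarily onto, and unit vectors \(u\in\cH_1\), \(v\in\cH_2\), such that
\[
 \|L^*u\|\leq\sin\alpha,\qquad\|M^*v\|\leq\sin\beta.
\]
Its noise operator is \(T:=pL+qM^*\), so that \(\|T\|\leq s_+\). Its moments are those of \((u,v)\).

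A \emph{seed} is a unit vector in \(\ker L^*\) or in \(\ker M^*\). Applying the two isometries alternately to a seed \(w_0\) gives an orthonormal sequence \(w_0,w_1,\ldots\), called a \emph{chain}. With \(w_{-1}:=0\),
\begin{equation}
 H_Tw_k=\begin{cases}
 pw_{k-1}+qw_{k+1},&w_k\in\cH_1,\\
 qw_{k-1}+pw_{k+1},&w_k\in\cH_2.
 \end{cases}
 \label{eq:chain}
\end{equation}
Thus each \(w_k\) is a polynomial in \(H_T\) applied to \(w_0\). Orthogonal seeds have orthogonal chains, so the moments of orthonormal seeds depend only on \(p\), \(q\), and the sides on which the seeds lie.

Adding new chains to a model as orthogonal summands does not change its moments. The projection of \(u\) onto \(\ker L^*\) has norm at least \(\cos\alpha\), and similarly for \(v\). Combining these projections with new seeds, we may always assume that there are seeds \(u^0,v^0\) with
\begin{equation}
 \ip{u}{u^0}=\cos\alpha,\qquad\ip{v}{v^0}=\cos\beta.
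 \label{eq:centers}
\end{equation}

Put \(s(\theta):=s_+\vee\|T+\theta uv^*\|\). Because
\[
 H_{T+\theta uv^*}\preceq\|T\|I+\tfrac{\theta}{2}(u+v)(u+v)^*,
\]
the spectrum of \(H_{T+\theta uv^*}\) above \(\|T\|\) consists of at most one simple eigenvalue. If \(s=s(\theta)>s_+\), there are therefore unit vectors \(x,y\), unique up to a common sign, with
\begin{equation}
 sx=Ty+\theta tu,\qquad sy=T^*x+\theta rv,\qquad r:=\ip ux,\quad t:=\ip vy.
 \label{eq:singular}
\end{equation}
In this case the error of the model is \(\ell(\theta):=\theta^2(1-r^2)\). The spectral measure of \(H_{T+\theta uv^*}\) at \(u\) has mass \(r^2/2\) at \(s\), and
\begin{equation}
 \theta|r|\geq s-\|T\|.
 \label{eq:mass}
\end{equation}
The moments of this measure are polynomials in \(\theta\) and the moments of the model. Hence the moments of the model determine \(s(\theta)\) and \(\ell(\theta)\).

\begin{lemma}
\label{lem:configurations}
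The triples \((\theta,s,r)\) that arise from configurations are exactly those that arise from \eqref{eq:singular} in models with \(s(\theta)>s_+\).
\end{lemma}

\begin{proof}
Given a model, take \((e_0,e_1)=(u^0,Ly)\) in \(\cH_1\) and \((e_0,e_1)=(v^0,Mx)\) in \(\cH_2\). Both pairs are orthonormal. Identify the span of \(e_0,e_1,u,x\), and that of \(e_0,e_1,v,y\), with subspaces of \(\R^4\). By \eqref{eq:singular},
\[
 s=px_1+qy_1+\theta rt,\qquad sx-\theta tu-pe_1=qM^*y,\qquad sy-\theta rv-qe_1=pL^*x.
\]
Since \(M^*v^0=0\) and \(L^*u^0=0\), this gives \eqref{eq:configuration}.

Conversely, place a configuration in \(\cH_1=\cH_2=\ell^2\), and put \(\tilde y:=(sy-\theta rv-qe_1)/p\). Then \(\ip{\tilde y}{y}=x_1\). Write \(\tilde y=x_1y+y'\) and \(x=x_0e_0+x_1e_1+x'\). The last inequality in \eqref{eq:configuration} says that \(\|y'\|\leq\|x'\|\). We can therefore choose an isometry \(L\) with \(Ly=e_1\) that maps \(y^\perp\) into \(\{e_0,e_1\}^\perp\) and satisfies \(L^*x'=y'\). Indeed, if \(y'\neq0\), send \(y'/\|y'\|\) to a unit vector whose inner product with \(x'\) is \(\|y'\|\), and send the rest of \(y^\perp\) to directions orthogonal to that vector and to \(x'\). Then \(L^*x=\tilde y\) and \(L^*e_0=0\), so \(\|L^*u\|\leq\sin\alpha\). Construct \(M\) in the same way. Equations \eqref{eq:singular} hold, and \(s=s(\theta)\) because \(s>s_+\).
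\end{proof}

\begin{lemma}
\label{lem:threshold}
Every model satisfies \(s(\theta)\geq\rho(\theta)\) for all \(\theta\geq0\). For each \(\theta>\Theta_c(\alpha,\beta)\), some model satisfies \(s(\theta)=\rho(\theta)\).
\end{lemma}

\begin{proof}
Fix \(\phi,\psi\in[0,\pi/2]\). For any unit vector \(y\), the angle between \(u\) and \(Ly\) is at most \(\pi/2+\alpha=(\pi/2-\phi)+(\alpha+\phi)\). A shortest arc between them thus contains a unit vector \(x\) with
\[
 \ip xu\geq\sin\phi,\qquad\ip{x}{Ly}\geq\cos(\alpha+\phi).
\]
Likewise, for any unit \(x\) there is a unit \(y\) with \(\ip yv\geq\sin\psi\) and \(\ip{y}{Mx}\geq\cos(\beta+\psi)\). Starting from \(y^0=v\), construct \(x^1,y^1,\ldots,x^n,y^n\) by these two steps. Then replace \(y^0\) by \(y^n\), and let \(\bar x,\bar y\) be the averages over \(1\leq j\leq n\). Centering the vectors and using the Cauchy--Schwarz inequality, we obtain
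\begin{align*}
 F_\theta(\phi,\psi)-\frac{2p}{n}
 &\leq\frac1n\sum_{j=1}^n\bigl[p\ip{x^j}{Ly^{j-1}}+q\ip{Mx^j}{y^j}\bigr]
 +\theta\ip{\bar x}{u}\ip{\bar y}{v}\\
 &\leq\ip{\bar x}{(T+\theta uv^*)\bar y}+s_+\sqrt{1-\|\bar x\|^2}\sqrt{1-\|\bar y\|^2}
 \leq s(\theta).
\end{align*}
Letting \(n\to\infty\) proves the first claim.

Now let \(\theta>\Theta_c(\alpha,\beta)\), and let \((\phi,\psi)\) maximize \(F_\theta\). The maximum exceeds \(s_+\), so \(\phi,\psi>0\). Each partial derivative is nonpositive when its variable equals \(\pi/2\). Hence both partial derivatives vanish at the maximizer:
\begin{equation}
 p\sin(\alpha+\phi)=\theta\cos\phi\sin\psi,\qquad
 q\sin(\beta+\psi)=\theta\sin\phi\cos\psi.
 \label{eq:stationary}
\end{equation}
Take \(u=\cos\alpha\,e_0-\sin\alpha\,e_1\) and \(x=\sin(\alpha+\phi)e_0+\cos(\alpha+\phi)e_1\), and define \(v,y\) in the same way from \(\beta,\psi\). Then \(r=\sin\phi\), \(t=\sin\psi\), and \(s=\rho(\theta)\). By \eqref{eq:stationary},
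\[
 sx-\theta tu-pe_1=qy_1x,\qquad sy-\theta rv-qe_1=px_1y.
\]
This is a configuration, and Lemma~\ref{lem:configurations} supplies the model.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
The numerator in the definition of \(\Theta_c\) is at least \(4\sqrt{pq}\sin\frac{\alpha+\phi}2\sin\frac{\beta+\psi}2\). H\"older's inequality gives
\[
 \frac{2\sin((\alpha+\phi)/2)}{\sin\phi}
 =\frac{\cos(\alpha/2)}{\cos(\phi/2)}+\frac{\sin(\alpha/2)}{\sin(\phi/2)}
 \geq\kappa(\alpha)^{1/2},
\]
with equality when \(\tan^3(\phi/2)=\tan(\alpha/2)\). This proves the lower bound for \(\Theta_c\), and its equality case when \(\alpha=\beta>0\). Letting \(\phi,\psi\to0\) with \(p\phi^2=q\psi^2\) gives \(\Theta_c(0,0)=\sqrt{pq}=c^{1/4}\).

If \(\alpha=\beta=0\), then \(u\) and \(v\) are seeds, so all models have the same moments. Solving \eqref{eq:stationary} gives \(\ell(\theta)=\theta^2\cos^2\phi=c(1+\theta^2)/(c+\theta^2)\) for \(\theta>c^{1/4}\). This function is monotone, with limits \(\sqrt c\) and \(c\) at the two ends. Configurations with smaller \(\theta\) have error at most \(\sqrt c\). Hence \(\Lambda_c(0,0)=c\vee\sqrt c\).

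Let \(\alpha=\pi/2\). Then \(F_\theta\) is affine in \(\sin\phi\), and its maximum exceeds \(s_+\) exactly when \(q\cos(\beta+\psi)+\theta\sin\psi>2p+q\) for some \(\psi\). Therefore
\[
 \Theta_c(\pi/2,\beta)=q\sin\beta+\sqrt{q^2\sin^2\beta+4p(p+q)}\geq p+q\sin\beta.
\]
It remains to bound \(\ell(\theta)\) in a model with \(s=s(\theta)>s_+\). Put \(B:=T(I-vv^*)T^*\) and \(w:=Tv+\theta u\), so that \((B+ww^*)x=s^2x\). With \(k:=\ip wx\), we have \(k^2=\ip{x}{(s^2I-B)x}>0\). Define
\[
 w':=k^{-1}(s_+^2I-B)x=w-k^{-1}(s^2-s_+^2)x,\qquad a:=w'-Tv.
\]
The Cauchy--Schwarz inequality for the nonnegative form \(s_+^2I-B\) gives \(B+w'w'^*\preceq s_+^2I\), that is, \(\|T+av^*\|\leq s_+\). Every left direction is allowed when \(\alpha=\pi/2\), so Lemma~\ref{lem:threshold} yields \(\|a\|\leq\Theta_c(\pi/2,\beta)\). Since \(a-\theta u\) is parallel to \(x\), we have \(\ell(\theta)\leq\|a\|^2\).
\end{proof}

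\subsection{From the operator to the matrix}

Call a family of vectors in \(\R^N\) and \(\R^m\), of fixed size, \emph{generic} if its moments for \(H_X\) converge in probability to those of orthonormal seeds on the same sides. The concentration inequalities used below can be found in \cite{Ledoux}, and the facts about widths in \cite{Vershynin}.

\begin{lemma}
\label{lem:generic}
Under \eqref{eq:tail}, \(\sigma_1(X)\toP s_+\), \(\sigma_2(X)\toP s_+\), and \(\sigma_{N\wedge m}(X)\geq|p-q|-\oP\). Every orthonormal family of fixed size that is independent of \(X\) is generic. If \eqref{eq:small-width} holds, each moment of \((u,v)\) converges in probability uniformly over \(\cU\times\cV\).
\end{lemma}

\begin{proof}
The limit of \(\sigma_1(X)\) under \eqref{eq:tail} is the theorem of \cite{Silverstein89}, and the Marchenko--Pastur law then gives that of \(\sigma_2(X)\). As in the proof of \cite[Lemma~3.4]{Vianna}, truncate and standardize the entries, and apply the same theorem to the difference. For any \(\eta>0\), this gives a matrix \(X'\) built from a bounded standardized variable such that \(\Pr\{\|X-X'\|>\eta\}\to0\). Singular values and moments are uniformly continuous in operator norm on bounded sets, uniformly over unit vectors. We may therefore assume that \(\Xi\) is bounded.

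The bound for the smallest singular value is now the Bai--Yin theorem \cite{BaiYin}; it is trivial when \(c=1\). The anisotropic law \cite[Theorem~3.14]{KY}, with identity population matrix, implies that, for deterministic unit vectors \(w,w'\) and \(z\) in a nonempty open subset of the upper half-plane,
\[
 \ip{w}{(z-H_X)^{-1}w'}-\ip{w}{(g_1I_N\oplus g_2I_m)w'}\toP0.
\]
Here \(g_1,g_2\) are the Stieltjes transforms determined by \(g_1=(z-q^2g_2)^{-1}\) and \(g_2=(z-p^2g_1)^{-1}\). By \eqref{eq:chain}, they are also the Stieltjes transforms of the spectral measures at the two kinds of seeds. Since \(\|X\|\toP s_+\), the moments converge. The same holds for independent vectors, by conditioning.

For uniformity, fix a real \(z>s_++2\), and for a unit vector \(w\) put
\[
 G(X,w):=\sup_{\|\xi\|\leq1}\bigl\{2\ip w\xi-\ip{\xi}{(z-H_X)\xi}\bigr\}.
\]
This equals \(\ip{w}{(z-H_X)^{-1}w}\) when \(\|X\|\leq s_++1\). It is convex and \(1\)-Lipschitz in \(X\), and \(2\)-Lipschitz in \(w\). By Talagrand's inequality for convex functions of bounded independent variables, it differs from its median by more than \(\varepsilon\) with probability at most \(4e^{-m\varepsilon^2/C}\). The preceding paragraph applies to every deterministic sequence \(w\), so it identifies the medians up to a uniform \(o(1)\). By Sudakov's inequality and \eqref{eq:small-width}, \(\cU\) and \(\cV\) have \(\varepsilon\)-nets of size \(e^{o(m)}\). A union bound gives uniform convergence for \(w=u\), \(v\), and \((u+v)/\sqrt2\). These Stieltjes transforms, for countably many \(z\) in a bounded interval, determine the compactly supported spectral measures. Uniform convergence of the moments follows by compactness and polarization.
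\end{proof}

The next two lemmas are deterministic. The first also holds with convergence in probability, by passing to almost surely convergent subsequences.

\begin{lemma}
\label{lem:continuity}
Suppose that \(\sigma_1(X),\sigma_2(X)\to s_+\) and that the moments of unit vectors \((u_m,v_m)\) converge to those of a model. Form \(A\) and \(\cL\) from \((u_m,v_m)\).
\begin{enumerate}
\item[(a)] If \(\theta_m\to\theta<\infty\), then \(\sigma_1(A(\theta_m))\to s(\theta)\). If also \(s(\theta)>s_+\), then \(\cL(\theta_m)\to\ell(\theta)\).
\item[(b)] If \(\theta_m\to\infty\), then \(\cL(\theta_m)\to\|Tv\|^2-\ip{u}{Tv}^2\).
\item[(c)] If \(0<\theta'<\theta\), then
\(\displaystyle\liminf\cL(\theta')\geq\theta'^2-\frac{\theta'}{\theta-\theta'}\bigl[s(\theta)^2-s_+^2\bigr]\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The spectral measures of \(H_{A(\theta_m)}\) at \(u_m\) have uniformly bounded supports and convergent moments. They converge weakly to the corresponding measure of the model. Above \(\|X\|\), each has at most one atom, located at \(\sigma_1(A(\theta_m))\) and of mass \((u_m^{\top}\hat u)^2/2\). If \(s(\theta)>s_+\), this location and mass must converge to those of the isolated atom of the limit. If \(s(\theta)=s_+\), the mass above \(s_++\varepsilon\) tends to zero for each \(\varepsilon>0\), and the analogue of \eqref{eq:mass} gives \(\limsup\sigma_1(A(\theta_m))\leq s_+\). Interlacing gives \(\sigma_1(A(\theta_m))\geq\sigma_2(X)\), which completes this case.

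(b) By the deterministic part of \cite[Lemma~3.6]{Vianna}, for \(\theta\geq3\|X\|\),
\[
 \bigl|\cL(\theta)-\|(I-u_mu_m^{\top})Xv_m\|^2\bigr|\leq C\|X\|^3/\theta.
\]

(c) Let \(\hat u\) be a leading left singular vector of \(A(\theta')\). The function \(\vartheta\mapsto\|A(\vartheta)^{\top}\hat u\|^2\) is quadratic, with leading coefficient \((u_m^{\top}\hat u)^2\), and its value at \(\theta'\) is at least \(\sigma_2(X)^2\). Comparison with its chord over \([0,\theta]\) gives
\[
 (u_m^{\top}\hat u)^2\,\theta'(\theta-\theta')
 \leq\max\{\|X\|^2,\|A(\theta)\|^2\}-\sigma_2(X)^2.
\]
Now apply (a).
\end{proof}

Say that \((X,u^0,v^0)\) is \emph{\(\delta\)-regular} if \(\sigma_1(X)\) and \(\sigma_2(X)\) are within \(\delta\) of \(s_+\), if \(\sigma_{N\wedge m}(X)\geq|p-q|-\delta\), and if the moments of the unit vectors \((u^0,v^0)\) of order at most \(1/\delta\) are within \(\delta\) of those of two seeds.

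\begin{lemma}
\label{lem:upper}
Given \(\varepsilon>0\) and \(\theta_0\geq0\), there is \(\delta>0\) such that the following holds for all large \(m\). If \((X,u^0,v^0)\) is \(\delta\)-regular, and \(u,v\) are unit vectors with \(|u^{\top}u^0|\geq\cos\alpha-\delta\) and \(|v^{\top}v^0|\geq\cos\beta-\delta\), then
\[
 \sup_{\theta\geq0}\cL(\theta;u,v)<\Lambda_c(\alpha,\beta)+\varepsilon,\qquad
 \sigma_1\bigl(A(\theta_0;u,v)\bigr)>\rho(\theta_0)-\varepsilon.
\]
\end{lemma}

\begin{proof}
Suppose there are counterexamples with \(\delta\to0\) and \(m\to\infty\). Pass to a subsequence along which all moments of \((u^0,v^0,u,v)\) converge. We first show that the limiting moments of \((u,v)\) are those of a model.

Use the limiting moments as inner products of formal vectors \(H^kw\), for \(w\in\{u^0,v^0,u,v\}\). Dividing by the null vectors and completing gives Hilbert spaces \(\cH_1,\cH_2\) and an operator \(T\) with these moments and with \(\|T\|\leq s_+\). Assume that \(p\geq q\); the other case is symmetric. Then also \(\|Ty\|\geq(p-q)\|y\|\) for \(y\in\cH_2\).

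The invariant subspace of \(H_T\) generated by \(u^0,v^0\) is isomorphic to two chains, because the moments agree. On this subspace \(T=pL+qM^*\), with \(u^0,v^0\) as seeds. Let \(T'\) be the part of \(T\) on the orthogonal complement. We show that \(T'\) is an orthogonal summand of an operator of the form \(pL+qM^*\).

Away from \(\ker T'\) and \(\ker T'^*\), the polar decomposition identifies \(T'\) with a nonnegative operator \(P\) whose spectrum lies in \([p-q,p+q]\). Every \(\sigma\) in this interval can be written as \(pe^{i\phi(\sigma)}+qe^{i\psi(\sigma)}\), with real Borel functions \(\phi,\psi\). On the complexified space, regarded as a real space, we get \(P\oplus P=pL+qM^*\) with \(L=e^{i\phi(P)}\) and \(M=e^{-i\psi(P)}\). If \(p>q\), then \(\ker T'=\{0\}\), and each vector of an orthonormal basis of \(\ker T'^*\) can be identified with a multiple of the null vector \(\sum_k(-q/p)^kw_{2k}\) of a new chain with seed in \(\cH_1\). If \(p=q\), each basis vector of either kernel can be placed in a pair of one-dimensional spaces with \(L=1\) and \(M=-1\).

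After these summands are added, \(T=pL+qM^*\) on the whole space, and \(L^*u^0=0\), \(M^*v^0=0\). Since \(|\ip{u}{u^0}|\geq\cos\alpha\) and \(|\ip{v}{v^0}|\geq\cos\beta\), we have a model with angles \((\alpha,\beta)\).

Lemmas~\ref{lem:continuity}(a) and~\ref{lem:threshold} now give \(\sigma_1(A(\theta_0))\to s(\theta_0)\geq\rho(\theta_0)\). Next take any sequence \(\theta_m\), and pass to a subsequence with \(\theta_m\to\theta\in[0,\infty]\). If \(\theta=\infty\), then \(\lim\cL(\theta_m)\leq\|Tv\|^2\leq(p+q\sin\beta)^2\). If \(s(\theta)=s_+\), then \(\theta\leq\Theta_c(\alpha,\beta)\) by Lemma~\ref{lem:threshold}, and \(\cL(\theta_m)\leq\theta_m^2\). If \(s(\theta)>s_+\), then \(\cL(\theta_m)\to\ell(\theta)\), which is the error of a configuration. In each case \(\limsup\cL(\theta_m)\leq\Lambda_c(\alpha,\beta)\). This contradicts the choice of the counterexamples.
\end{proof}

\begin{proof}[Proof of the sufficient part of Theorem~\ref{thm:condition}]
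Fix \(\delta>0\). By Lemma~\ref{lem:generic}, with probability tending to one, \((X,u,v)\) is \(\delta\)-regular for every \((u,v)\in\cU\times\cV\). Apply Lemma~\ref{lem:upper} with \(\alpha=\beta=0\), \(u^0=u\), and \(v^0=v\). Together with Proposition~\ref{prop:values}, this gives \(\cL^*\leq(c\vee\sqrt c)+\oP\). A single deterministic pair in \(\cU\times\cV\) gives the matching lower bound, by \cite[Theorem~3.1]{Vianna}.
\end{proof}

We next show that every model occurs. For subspaces we use successive conditioning, a device familiar from the analysis of iterative algorithms \cite{Bolthausen,RSF}.

\begin{lemma}
\label{lem:realization}
In cases (i) and (ii) of Theorem~\ref{thm:sharp}, for every model with angles \((\alpha,\beta)\) there are random \(u_m\in\cU\) and \(v_m\in\cV\) whose moments converge in probability to those of the model.
\end{lemma}

\begin{proof}
By a diagonal argument, it is enough to approximate finitely many moments to any given accuracy. Assume \eqref{eq:centers}. Let \(W\) be the right shift on \(\ell^2\), and let \(\varphi\in\ell^2\) have its first \(n\) coordinates equal to \(n^{-1/2}\) and the others zero. Replace \(L,M\) by \(L\otimes W,M\otimes W\), and replace \(u,v,u^0,v^0\) by their tensor products with \(\varphi\). Since \(\|W\varphi-\varphi\|\) and \(\|W^*\varphi-\varphi\|\) tend to zero as \(n\to\infty\), the change in each moment is arbitrarily small. The new \(u^0,v^0\) are seeds, and \eqref{eq:centers} still holds.

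The ranges of the powers of \(W\) have trivial intersection, so the Wold decomposition expresses the new space as an orthogonal sum of chains. After a further approximation, we may thus assume that there are orthonormal seeds \(z_1=u^0,z_2=v^0,z_3,\ldots,z_d\) and polynomials \(P_i,Q_i\) such that
\begin{equation}
 \begin{aligned}
 u&=\cos\alpha\,z_1+\sin\alpha\,u',&\qquad u'&=\textstyle\sum_iP_i(H_T)z_i,\\
 v&=\cos\beta\,z_2+\sin\beta\,v',&\qquad v'&=\textstyle\sum_iQ_i(H_T)z_i,
 \end{aligned}
 \label{eq:polynomials}
\end{equation}
where \(u'\perp z_1\) and \(v'\perp z_2\) are unit vectors. Each polynomial is even or odd according to the side of its seed. Substituting \(H_X\) and any generic family into \eqref{eq:polynomials} gives vectors whose moments converge to those of this model.

In case (i), use a deterministic orthonormal family whose first two members are the centers of the caps. The resulting vectors are within \(\oP\) of \(\cU\) and \(\cV\), as required.

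In case (ii), rotation invariance allows us to take the two subspaces uniformly distributed, independent of each other and of \(X\). Suppose first that \(\alpha,\beta>0\), and let \(\Pi\) be the projection onto the left subspace. For a fixed integer \(n\), we construct families \((z_i^j)_{i\leq d}\), \(1\leq j\leq n+1\), that are jointly generic. The first family consists of independent uniform unit vectors.

Given the first \(j\) families, form \(u'^j,v'^j\) from the \(j\)-th by \eqref{eq:polynomials}. Let \(E\) be the span of the vectors to which \(\Pi\) has already been applied and of their images. It is invariant under \(\Pi\). Conditionally on \(X\) and on everything revealed so far, the restriction of \(\Pi\) to \(E^\perp\) is a uniform projection of rank \((\sin^2\alpha+o(1))N\). Let \(\tilde u^j\) be the normalized projection of \(u'^j\) onto \(E^\perp\). Applying \(\Pi\) gives
\[
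 \Pi\tilde u^j=a\tilde u^j+\sqrt{a(1-a)}\,z_1^{j+1},\qquad a\toP\sin^2\alpha,
\]
where \(z_1^{j+1}\) is conditionally uniform among the unit vectors orthogonal to \(E\) and \(\tilde u^j\); if \(a=1\), we draw it with this law. Define \(z_2^{j+1}\) in the same way from \(v'^j\), and draw the other members of the new family independently and uniformly.

A vector that is conditionally uniform on the sphere of a subspace of bounded codimension is within \(\oP\) of a uniform unit vector independent of the past. Hence the families remain jointly generic. The space \(E\) is contained in the span of \(\tilde u^k,z_1^{k+1}\), \(k<j\). By induction, joint genericity and the relation \(u'\perp z_1\) show that \(u'^j\) is asymptotically orthogonal to these orthonormal vectors. Thus \(\|\tilde u^j-u'^j\|\toP0\), and
\[
 \frac1{\sqrt n}\sum_{j=1}^n\bigl(\sin\alpha\,u'^j+\cos\alpha\,z_1^{j+1}\bigr)
 =\frac{1}{\sqrt n\sin\alpha}\,\Pi\sum_{j=1}^n\tilde u^j+\oP.
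\]
The norm of this vector tends to one, so it is within \(\oP\) of \(\cU\). It is also within \(\sqrt{2/n}+\oP\) of the vector \(u\) obtained from \eqref{eq:polynomials} with the generic family \(\bar z_i:=n^{-1/2}\sum_{j\leq n}z_i^j\). The same holds on the right. Taking \(n\) large proves the claim.

If \(\alpha=0\), choose \(z_1^1,\ldots,z_1^n\) at the outset as a uniform orthonormal family for which \(\bar z_1\) is a uniformly chosen point of \(\cU\), and omit the step involving \(\Pi\). The case \(\beta=0\) is handled in the same way.
\end{proof}

\subsection{From caps to all sets}

We need to know when a randomly rotated set misses another set. This is answered by Gordon's theorem \cite{Gordon} when one of them is a subspace, and by the kinematic formula of \cite{ALMT} when both are convex cones; see also \cite{TH}. Neither of our sets is convex, so we prove the required bound. The proof uses the smooth maximum from Chatterjee's proof of the Sudakov--Fernique inequality \cite{Chatterjee} and Mourrat's method of obtaining concentration at a contact point \cite{Mourrat}.

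\begin{lemma}
\label{lem:rotation}
Let \(\alpha_1,\alpha_2>0\) satisfy \(\alpha_1+\alpha_2<\pi/2\), and let \(O\) be uniform on \(SO(n)\). Uniformly over nonempty subsets \(\cU,\cK\) of the unit sphere with \(\omega(\cU)\leq\sqrt n\sin\alpha_1\) and \(\omega(\cK)\leq\sqrt n\sin\alpha_2\),
\[
 \E\sup_{u\in\cU,\,z\in\cK}z^{\top}Ou\leq\sin(\alpha_1+\alpha_2)+o(1).
\]
\end{lemma}

\begin{proof}
Consider any sequence of such sets. At a cost of \(2\varepsilon\), replace them by subsets that are \(\varepsilon\)-nets, each of size at most \((3/\varepsilon)^n\). Let \(\gamma_1,\gamma_2\) be independent \(N(0,I_n/n)\) vectors, independent of \(O\). For a \(2\times2\) matrix \(S\), put \(g:=S_{11}\gamma_1+S_{12}\gamma_2\), \(h:=S_{21}\gamma_1+S_{22}\gamma_2\), and \(\Sigma:=SS^{\top}\). Fix \(B>0\), write \(x=Ou\), and define
\[
 f(J,S):=\frac1{Bn}\log\sum_{u,z}\exp\bigl\{Bn(Jx^{\top}z+g^{\top}x+h^{\top}z)\bigr\}.
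\]
Let \(\mathsf G\) denote averaging over \((u,z)\) with weights proportional to these summands. Primes denote a second, conditionally independent sample, and a bar denotes \(\E\mathsf G\). The Poincar\'e inequalities for \(SO(n)\) and for Gaussian measure give \(\operatorname{Var}f=O(1/n)\) for bounded \((J,S)\).

Put \(d_0:=(\tan\alpha_1\tan\alpha_2)^{1/2}<1\) and \(\chi:=(\sin2\alpha_1/\sin2\alpha_2)^{1/2}\). Fix \(d_1\in(d_0,1)\) and \(\eta>0\). For \(0\leq d<d_1\), let
\[
 J=J(d):=\frac d{1-d^2},\qquad D_d:=\begin{pmatrix}\chi&d\\d&\chi^{-1}\end{pmatrix},
\]
\[
 \Psi(d,S):=\E f(J,S)-\frac12\operatorname{tr}(D_d\Sigma)
 -\frac{\chi+\chi^{-1}}2\,\frac{d^2}{1-d^2}-\frac{\eta d}{d_1-d}.
\]
We have \(\Psi(0,0)\geq0\) and \(\E f\leq C(1+\|S\|)\), and \(D_d\) is uniformly positive definite. Thus \(\Psi\) has a maximizer \((d,S)\) in a compact subset of its domain that does not depend on \(n\). We claim that \(d\to0\). Suppose instead that \(d\) stays away from zero along a subsequence, and work at the maximizer.

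\emph{Step 1: concentration.} Let \(Y\) be one of \(x^{\top}z\), \(\gamma_i^{\top}x\), \(\gamma_i^{\top}z\). Let \(f_\pm\) be the value of \(f\) after the coefficient of \(Y\), which is \(J\) or an entry of \(S\), is changed by \(\pm\tau\). At the maximizer, \(\E f\) is touched from above by a function of \((J,S)\) with locally bounded second derivatives. Hence \(\E f_\pm-\E f\mp\tau\bar Y\leq C\tau^2\) for small \(\tau\). Jensen's inequality gives
\[
 \tau\,\mathsf G|Y-\bar Y|\leq\frac{\log2}{Bn}+\max_\pm\bigl(f_\pm-f\mp\tau\bar Y\bigr).
\]
Taking expectations with \(\tau=n^{-1/4}\), and using the variance bound, yields \(\E\mathsf G|Y-\bar Y|\to0\). Put \(\xi:=Jz+g\), \(\lambda:=\xi^{\top}x\), and \(R:=\|\xi\|^2\). It follows that
\begin{equation}
 \E\mathsf G\bigl[|\lambda-\bar\lambda|+|R-\bar R|\bigr]\to0.
 \label{eq:concentration}
\end{equation}

\emph{Step 2: optimality in \(S\).} The first-order condition is \(\nabla_S\E f=D_dS\). Multiplying it by \(S^{\top}\) identifies \(\overline{g^{\top}x}\) and \(\overline{g^{\top}z}\), and gives
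\begin{equation}
 \bar\lambda=J\,\overline{x^{\top}z}+\chi\Sigma_{11}+d\Sigma_{12},\qquad
 \bar R=J^2+\Sigma_{11}+2J(d\Sigma_{11}+\chi^{-1}\Sigma_{12}).
 \label{eq:means}
\end{equation}
Let \(D\) be \(B/2\) times the \(\E\mathsf G\)-average of the Gram matrix of \(x-x'\) and \(z-z'\). The function \(\Psi\) depends on \(S\) only through \(\Sigma\). For \(e\in\R^2\), Gaussian integration by parts shows that its right derivative along \(\Sigma+\tau ee^{\top}\) at \(\tau=0\) is \(e^{\top}(D-D_d)e/2\). Hence \(D\preceq D_d\).

\emph{Step 3: rotation invariance.} Differentiate \(f\) twice along the rotation of \(O\) in each coordinate plane, and sum over the planes. The expectation of the sum is zero. Writing \(\xi\wedge x:=(\xi_ix_j-\xi_jx_i)_{i<j}\), this says that
\begin{equation}
 \frac{n-1}n\,\bar\lambda=\frac B2\,\E\mathsf G\|\xi\wedge x-\xi'\wedge x'\|^2.
 \label{eq:invariance}
\end{equation}
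The squared norm equals
\[
 R+R'-2(\xi^{\top}\xi')(x^{\top}x')-\lambda^2-\lambda'^2+2(\xi^{\top}x')(\xi'^{\top}x).
\]
Put \(\Delta_x:=x-x'\) and \(\Delta_\xi:=\xi-\xi'=J(z-z')\). The first three terms add up to \(\frac12(R+R')\|\Delta_x\|^2+\|\Delta_\xi\|^2-\frac12\|\Delta_x\|^2\|\Delta_\xi\|^2\). The last term is at most \(\frac12(\xi^{\top}x'+\xi'^{\top}x)^2=\frac12(\lambda+\lambda'-\Delta_\xi^{\top}\Delta_x)^2\). Therefore
\[
 \|\xi\wedge x-\xi'\wedge x'\|^2
 \leq\tfrac12(R+R')\|\Delta_x\|^2+\|\Delta_\xi\|^2-(\lambda+\lambda')\Delta_\xi^{\top}\Delta_x.
\]
By \eqref{eq:concentration} and \eqref{eq:invariance},
\[
 \bar\lambda\leq\bar RD_{11}+J^2D_{22}-2J\bar\lambda D_{12}+o(1).
\]
The coefficients of \(D\) form a positive semidefinite matrix, because \(\bar R\geq\bar\lambda^2\). We may thus replace \(D\) by \(D_d\), obtaining \((1+2Jd)\bar\lambda\leq\chi\bar R+\chi^{-1}J^2+o(1)\). Substitute \eqref{eq:means}, and use \(J(1+2Jd)=dJ'(d)\) and \(d(1+2Jd)-2J=-d\). The result is
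\[
 d\left[J'(d)\,\overline{x^{\top}z}-\Sigma_{12}-\frac{(\chi+\chi^{-1})d}{(1-d^2)^2}\right]\leq o(1).
\]
Since \(\partial_d\Psi=0\), the bracket equals \(\eta d_1/(d_1-d)^2\geq\eta\). This contradiction proves that \(d\to0\).

\emph{Step 4: conclusion.} On the compact set above, \(\Psi\) is Lipschitz in \(d\), uniformly in \(n\). The width assumptions give
\[
 \E f(0,S)\leq\sqrt{\Sigma_{11}}\sin\alpha_1+\sqrt{\Sigma_{22}}\sin\alpha_2+\frac{2\log(3/\varepsilon)}B.
\]
Consequently,
\[
 \Psi(d_0,0)\leq\sup_S\Psi(0,S)+o(1)
 \leq\frac{\sin^2\alpha_1}{2\chi}+\frac{\chi\sin^2\alpha_2}2+\frac{2\log(3/\varepsilon)}B+o(1).
\]
Also \(f(J,0)\geq J\max z^{\top}Ou\). Put \(k:=d_0^2/(1-d_0^2)\), so that \(J(d_0)=\sqrt{k(1+k)}\). Letting \(n\to\infty\), then \(\eta\to0\) and \(B\to\infty\), and finally \(\varepsilon\to0\), we get
\[
 \limsup_{n\to\infty}\E\sup z^{\top}Ou
 \leq\frac{\chi^{-1}(\sin^2\alpha_1+k)+\chi(\sin^2\alpha_2+k)}{2\sqrt{k(1+k)}}.
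\]
Here \(\sin^2\alpha_i+k=\frac12\sin2\alpha_i\tan(\alpha_1+\alpha_2)\) and \(4k(1+k)=\sin2\alpha_1\sin2\alpha_2/\cos^2(\alpha_1+\alpha_2)\). The right-hand side is therefore \(\sin(\alpha_1+\alpha_2)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix \(\varepsilon>0\), and call a pair of unit vectors \((u,v)\) \emph{bad} if \(\cL(\theta;u,v)\geq\Lambda_c(\alpha,\beta)+\varepsilon\) for some \(\theta\), or if \(\sigma_1(A(\theta_0;u,v))\leq\rho(\theta_0)-\varepsilon\). The bad triples \((X,u,v)\) form a countable union of compact sets, so the events below are measurable. Take \(\delta\) from Lemma~\ref{lem:upper}. Let \(\mathcal C_1,\mathcal C_2\) be deterministic caps of angles \(\alpha':=(\alpha+\delta)\wedge\frac\pi2\) and \((\beta+\delta)\wedge\frac\pi2\). Lemmas~\ref{lem:generic} and~\ref{lem:upper} give
\begin{equation}
 \Pr\{\mathcal C_1\times\mathcal C_2\text{ contains a bad pair}\}\to0.
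 \label{eq:caps}
\end{equation}
In particular, \eqref{eq:bounds} holds in case (i).

Let \(O\) be uniform on \(SO(N)\). We claim that, uniformly over countable unions \(\cK\) of compact subsets of the sphere,
\begin{equation}
 \Pr\{O\cU\cap\cK\neq\varnothing\}\leq2\Pr\{O\mathcal C_1\cap\cK\neq\varnothing\}+o(1).
 \label{eq:comparison}
\end{equation}
We may assume that \(\cK\) is nonempty, that \(\alpha'<\pi/2\), and that the probability on the right is less than \(1/2\). For a uniform unit vector \(e\), the median of \(\sup_{z\in\cK}z^{\top}e\) is then at most \(\cos\alpha'\). Concentration on the sphere gives \(\omega(\cK)/\sqrt N\leq\cos\alpha'+o(1)\). Apply Lemma~\ref{lem:rotation} with \(\alpha_1=\alpha+\delta/3\) and \(\alpha_2=\pi/2-\alpha-2\delta/3\). The mean of \(\sup z^{\top}Ou\) stays a fixed distance below one, and its variance is \(O(1/N)\). This supremum equals one if the sets meet, which proves \eqref{eq:comparison}.

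Now let the noise be Gaussian, and let \(O_1,O_2\) be independent uniform rotations, independent of \(X\). The sets \(\cU\times\cV\) and \(O_1\cU\times O_2\cV\) contain a bad pair with the same probability. Condition on \(X,O_2\), and apply \eqref{eq:comparison} to the set of \(u\) that form a bad pair with some member of \(O_2\cV\). Then condition on \(X,O_1\), and argue in the same way on the right. The probability is at most four times that in \eqref{eq:caps}, plus \(o(1)\). This proves \eqref{eq:bounds}.

It remains to prove the reverse inequalities in cases (i) and (ii). By Lemma~\ref{lem:realization}, we may apply Lemma~\ref{lem:continuity} to any model with angles \((\alpha,\beta)\). Part (a) and Lemma~\ref{lem:configurations} give \(\cL^*\geq\theta^2(1-r^2)-\oP\) for every configuration.

Next, take \(u=e_0\) and \(v=\cos\beta\,e_0+\sin\beta\,e_1\) in \(\ell^2\). Choose isometries with ranges orthogonal to \(e_0\) such that \(Lv=e_1\) and \(Me_1=e_1\). Then \(Tv=(p+q\sin\beta)e_1\), and part (b) gives \(\cL^*\geq(p+q\sin\beta)^2-\oP\).

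Finally, write \(\Theta=\Theta_c(\alpha,\beta)\), take \(0<\theta'<\Theta<\theta\), and use the model of Lemma~\ref{lem:threshold} with \(s(\theta)=\rho(\theta)\). In part (c), let \(\theta\downarrow\Theta\) and then \(\theta'\uparrow\Theta\). This gives \(\cL^*\geq\Theta^2-\oP\) and proves the first limit in \eqref{eq:limits}. If \(\theta_0>\Theta\), the same model with \(\theta=\theta_0\) proves the second limit. If \(\theta_0\leq\Theta\), use the convexity bound \(\|A(\theta_0)\|\leq\max\{\|X\|,\|A(\theta)\|\}\) and let \(\theta\downarrow\Theta\).
\end{proof}

\subsection{When the width condition fails}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:condition}]
We first describe some models that every set of positive width can reach. Fix \(v\in\cV\). Since the noise is Gaussian, we may replace \(\cU\) by \(O\cU\), for an independent uniform rotation \(O\). Let \(w\in\R^N\) be a unit vector determined by \(X\). Select a point of \(\cU\) that maximizes the inner product with \(O^{\top}w\), as a measurable function of \(O^{\top}w\), and let \(u\) be its image under \(O\). By concentration on the sphere, \(u^{\top}w\toP\sin\alpha\). Given \(X\), the law of \(u\) is invariant under rotations that fix \(w\). Hence
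\[
 u=\cos\alpha\,u^0+\sin\alpha\,w+\oP,
\]
where \(u^0\) is uniform and independent of \(X\). Now take for \(w\) a normalized polynomial in \(H_X\) applied to a deterministic vector. By Lemma~\ref{lem:generic}, we obtain the moments of any model in which \(v\) and \(u^0\) are seeds and \(u=\cos\alpha\,u^0\pm\sin\alpha\,w_k\), with \(w_k\in\cH_1\) in the chain of \(v\) or of a third orthogonal seed. The same construction applies with the two sides exchanged. We use three such models.

\emph{Case \(c\leq1\).} Suppose that \(\alpha>0\), and take \(u=\cos\alpha\,u^0-\sin\alpha\,Lv\). Then
\[
 (T+\theta uv^*)v=(p-\theta\sin\alpha)Lv+\theta\cos\alpha\,u^0,
\]
and this vector has squared norm \(\gamma^2:=p^2-2p\theta\sin\alpha+\theta^2\). In the chain basis, \(H_{T+\theta uv^*}\) joins \(v\) to two identical paths, which start at \(Lv\) and \(u^0\) and have weights \(q,p,q,\ldots\). An orthogonal change of basis between the two paths leaves one path with weights \(q,p,q,\ldots\) and one with weights \(\gamma,q,p,q,\ldots\). If \(\gamma^2=ps_+\), the Schur test with the positive sequence \((\gamma/s_+,1,1,\ldots)\) shows that the latter has norm at most \(s_+\). Therefore \(s(\theta_1)=s_+\) for
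\[
 \theta_1:=p\sin\alpha+\sqrt{p^2\sin^2\alpha+pq}.
\]
Lemma~\ref{lem:continuity}(c) gives \(\cL^*\geq\theta_1^2-\oP\), and \(\theta_1^2>pq=\sqrt c\). If \(\beta>0\), the transposed model gives the same conclusion with \(q\sin\beta\) in place of \(p\sin\alpha\).

\emph{Case \(c>1\) and \(\beta>0\).} Let \(u,u^1\in\cH_1\) and \(v^0\in\cH_2\) be orthonormal seeds, and take \(v=\cos\beta\,v^0+\sin\beta\,Mu^1\). Then \(Tv=pLv+q\sin\beta\,u^1\), and the two terms are orthogonal to each other and to \(u\). Lemma~\ref{lem:continuity}(b) gives \(\cL^*\geq c+\sin^2\beta-\oP\).

\emph{Case \(c>1\) and \(\alpha>0\).} Let \(w_0=v,w_1,\ldots\) be the chain of \(v\), and take \(u=\cos\alpha\,u^0+\sin\alpha\,w_3\). Let \(\theta\to\infty\) in \eqref{eq:singular}. Since \(|s-\theta|\leq s_+\), a suitable choice of sign gives \(\|x-u\|+\|y-v\|=O(\theta^{-1})\). Hence \(r\) and \(t\) are \(1-O(\theta^{-2})\). Because \(\ip{u}{Tv}=0\), we also have \(s=\theta rt+\ip{x}{Ty}=\theta+O(\theta^{-1})\). Equations \eqref{eq:chain} and \eqref{eq:singular} now give
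\[
 s\ip{y}{w_2}=q\ip{x}{w_1}+p\ip{x}{w_3}=p\sin\alpha+O(\theta^{-1}),\qquad
 s\ip{x}{w_1}=pt+q\ip{y}{w_2}.
\]
Since \(w_1\perp u\),
\[
 \sqrt{\ell(\theta)}\geq\theta\ip{x}{w_1}=p+\frac{pq\sin\alpha}{\theta}+O(\theta^{-2}).
\]
Thus \(\ell(\theta)>c\) for a large fixed \(\theta\), and Lemma~\ref{lem:continuity}(a) gives \(\cL^*\geq\ell(\theta)-\oP\).

These cases prove the stated lower bound. If \eqref{eq:small-width} fails, then \eqref{eq:widths} holds with \(\alpha+\beta>0\) along a subsequence, which gives the final assertion.
\end{proof}

\subsection{A consequence in the original scale}

We close by recording what happens to the bound of \cite[Corollary~3.7]{Vianna} when the supremum over signals is moved inside the probability. Gaussian noise is not needed here.

\begin{corollary}
Assume \eqref{eq:tail} and \(N/m\to c\in(0,\infty)\), and let \(\sigma>0\). For \(a\in\R^N\) and \(b\in\R^m\), let \(\hat u\) be a leading left singular vector of \(ab^{\top}+\sigma Z\), and let
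\[
 \mathcal E(a,b):=\bigl\|(I_N-\hat u\hat u^{\top})ab^{\top}\bigr\|_{\mathrm F}^2
\]
be the squared Frobenius norm of the part of the signal that it misses. If \(1\leq k=o(m)\), and \(\|\cdot\|_0\) counts nonzero coordinates, then
\[
 \sup_{\|a\|_0\leq k,\ \|b\|_0\leq k}\mathcal E(a,b)=(1+\oP)\,\sigma^2\bigl(N\vee\sqrt{Nm}\bigr).
\]
For every deterministic sequence \(b\neq0\),
\[
 \sup_{a\in\R^N}\mathcal E(a,b)=(4+\oP)\,\sigma^2\bigl(N+\sqrt{Nm}\bigr).
\]
With no restriction on either vector,
\[
 \sup_{a\in\R^N,\ b\in\R^m}\mathcal E(a,b)=(4+\oP)\,\sigma^2\bigl(\sqrt N+\sqrt m\bigr)^2.
\]
\end{corollary}

\begin{proof}
For nonzero \(a,b\), we have \(\mathcal E(a,b)=\sigma^2m\,\cL(\theta;a/\|a\|,b/\|b\|)\), where \(\theta=\|a\|\|b\|/(\sigma\sqrt m)\). The unit vectors of \(\R^n\) with at most \(k\) nonzero coordinates have width \(O(\sqrt{k\log(en/k)})\), so the first statement follows from Theorem~\ref{thm:condition}. The other two follow from case (i) of Theorem~\ref{thm:sharp}, since Proposition~\ref{prop:values} gives \(\Lambda_c(\pi/2,0)=4(c+\sqrt c)\) and \(\Lambda_c(\pi/2,\pi/2)=4(1+\sqrt c)^2\).
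\end{proof}

\end{document}
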